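# Intrinsic Dynamics under Network Specialization: A Spectral Trichotomy for Sigmoidal Recurrent Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A growing network has to keep working while its topology changes. In the specialization model of growth, intrinsically stable networks are known to remain stable, and it has been asked which other kinds of dynamics can be maintained. We study this question for discrete-time recurrent neural networks with activations of hyperbolic tangent type, feedback coefficients in $[0,1)$, and arbitrary constant inputs. Let $A$ be the matrix of weights and feedback coefficients. We assume that $|A|$ is primitive and that the graph of interactions has more than one cycle. There are then three possibilities. If $\rho(|A|)\le 1$, every sequence of specializations gives a globally stable network. If $\rho(|A|)=\rho(A)$, every such sequence gives a network whose generic orbit is asymptotically periodic. In all other cases the network is universal: with no change to any weight or input, repeated specialization reproduces any smooth flow on any closed manifold, to any $C^1$ accuracy and on a slow time scale, on an attracting invariant manifold. For these networks this gives an exact spectral criterion for generic periodicity to survive growth.

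## 1. Introduction

Biological and technological networks change in two ways. The states of their elements evolve, which is the *dynamics on* the network, and so does their pattern of connections, which is the *dynamics of* the network. A basic problem is to understand how much the second can alter the first.

The *specialization model* of Bunimovich, Smith and Webb [2] makes this problem precise. In this model a network grows by copying some of its components and dividing their connections among the copies. Bunimovich, Passey, Smith and Webb [1] proved that specialization preserves *intrinsic stability*, a spectral condition that implies global stability [3]. They also gave a numerically stable network of three neurons that oscillates after one specialization. They asked what other types of intrinsic dynamics exist, mentioning multistability, periodicity and synchronization. Later work showed that specialization can create synchronized clusters [6], and coupled a variant of the model to linear queuing dynamics [10]. These results do not describe the range of behavior that a given nonlinear network can reach by growing.

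Here we address this for recurrent neural networks, the main examples of [1], under assumptions (A1) and (A2) of Section 2. Let $A$ be the matrix of weights and feedback coefficients, and let $|A|$ be its entrywise absolute value. There are two obstructions to complicated dynamics:

- *Contraction*, which occurs if $\rho(|A|)\le1$. Apart from the case of equality, this is the result of [1].
- *Monotonicity*, which occurs if $\rho(|A|)=\rho(A)$. Known results [11, 15] then force generic orbits to be asymptotically periodic.

Our main result is that there is no third obstruction. If $\rho(|A|)>\max\{1,\rho(A)\}$, then specializations of the network approximate every smooth flow on a closed manifold, on an attracting invariant manifold (Theorem 1). In particular they can have arbitrarily many attracting fixed points, or a chaotic attractor. This applies to the network of three neurons mentioned above.

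It is well known that recurrent networks are universal when their weights can be chosen freely. Funahashi and Nakamura [5] proved this over finite times. Vakulenko [12, 13], building on Poláčik's method of realization of vector fields, proved it for structurally stable long-time dynamics. In our setting no parameter can be chosen. Every neuron is an exact copy of one of finitely many given neurons, and $\rho(|A|)$ never changes, although it may be arbitrarily close to $1$. Moreover, specialization deletes nothing, so every unwanted copy made along the way stays in the network. The main work is to obtain adjustable parameters from the topology alone and to silence the unwanted copies. We use only standard specializations, and not the partial or thinned variants of [1].

Section 2 describes the networks and their specializations. Section 3 states the trichotomy, and Section 4 gives its consequences for intrinsic dynamics. The proof of the trichotomy is in Section 5. Section 6 closes with some remarks.

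## 2. The Specialization Process

Let $G$ be a directed graph on $\{1,\dots,n\}$ without loops or multiple edges, in which each edge $j\to i$ has a weight $W_{ij}\ne0$. Set $W_{ij}=0$ if there is no such edge.

**Definition 1. (Recurrent Neural Network)** A *recurrent neural network* with graph of interactions $G$ is a map $R:\mathbb R^n\to\mathbb R^n$ of the form
$$R_i(x)=a_ix_i+\sum_{j\to i}W_{ij}g_j(x_j)+c_i .\tag{1}$$
We write $A=\operatorname{diag}(a_1,\dots,a_n)+W$.

The inputs $c_i\in\mathbb R$ are arbitrary. Throughout the paper we assume the following.

**(A1)** Each $a_i\in[0,1)$. Each $g_j$ is $C^2$, with $g_j(0)=0$, $g_j'(0)=1$, $g_j'>0$, and $xg_j''(x)<0$ for $x\ne0$. Both $g_j'$ and $g_j''$ decay exponentially at $\pm\infty$.

**(A2)** The matrix $|A|$ is primitive, and $G$ has more than one cycle.

The standard example for (A1) is $g_j=\tanh$. Under (A1) the $g_j$ are bounded, all orbits are bounded, and $|A|$ is the *stability matrix* of [1]. Intrinsic stability therefore means $\rho(|A|)<1$. Primitivity holds, for instance, if $G$ is strongly connected and some $a_i>0$. A single cycle is excluded because specialization does not change it.

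A *typed graph* is a finite directed graph $H$ with a map to $G$ sending edges to edges. The image of a vertex is its *type*. Each vertex and edge inherits the parameters of its image, so (1) defines a network $R^H$ on $\mathbb R^H$, with matrix $A^H$.

**Definition 2. (Specialization [1, 2])** Let $B$ be a nonempty set of vertices of a typed graph $H$, called the *base*, and let $U$ be its complement. A *branch* is a sequence
$$v,e_0,C_1,e_1,\dots,C_m,e_m,v'\qquad(m\ge1),$$
where $v,v'\in B$, the $C_i$ are distinct strongly connected components of $H|_U$, and each $e_i$ is an edge from the term before it to the term after it. The *specialization* $\mathcal S_B(H)$ consists of $H|_B$ together with, for each branch, new copies of its components and edges running from $v$ to $v'$. Copies keep their types.

We also describe this operation as *specializing $U$*. A *descendant* is a graph obtained from $G$ by finitely many specializations, or the network on such a graph. As in [1], every copy of neuron $i$ keeps the term $a_ix_i+c_i$.

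A walk between base vertices splits uniquely into edges of $H|_B$ and walks through branches. Hence specialization gives a type-preserving bijection on the walks that begin and end in the base. We use this fact repeatedly.

## 3. A Spectral Trichotomy for Specializations

**Definition 3. (Balanced and Frustrated Networks)** The network is *balanced* if $\rho(A)=\rho(|A|)$, and *frustrated* if $\rho(A)<\rho(|A|)$.

By Wielandt's theorem [9, Theorem 8.4.5], balance means that $A=\zeta S|A|S^{-1}$ with $|\zeta|=1$ and $S$ diagonal and unitary. Comparing the diagonals of two consecutive large powers shows that $\zeta$ is real. So the network is balanced exactly when
$$A=\pm S|A|S\quad\text{for a diagonal matrix $S$ with diagonal entries $\pm1$.}\tag{2}$$
If some $a_i>0$, frustration simply means that the product of the weights around some cycle is negative.

**Lemma 1.** *Every descendant $H$ satisfies (A1) and (A2), and $\rho(|A^H|)=\rho(|A|)$. It is balanced if and only if $R$ is.*

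*Proof.* Consider one specialization and a base vertex $v$. The bijection of walks preserves strong connectivity, the number of first-return walks at $v$, and the numbers $(A^k)_{vv}$ and $(|A|^k)_{vv}$. This gives (A2) and the equality of spectral radii. The ratio $|(A^k)_{vv}|/(|A|^k)_{vv}$ tends to $1$ for a balanced network by (2). It tends to $0$ for a frustrated one by the Perron–Frobenius theorem. ∎

A network is *globally stable* if all its orbits converge to one fixed point. It is *generically periodic* if an open dense set of initial states converges to linearly stable periodic orbits, meaning those whose multipliers have modulus at most $1$. A compact invariant set is *attracting* if it attracts a neighborhood of itself uniformly.

**Definition 4. (Universality)** The network $R$ is *universal* if the following holds. Let $\varphi^t$ be a smooth flow on a closed manifold $M$, possibly disconnected or of dimension zero. Let $\mathcal U_0$ and $\mathcal U_1$ be neighborhoods of the identity and of $\varphi^1$ in $\operatorname{Diff}^1(M)$. Then some descendant $R^H$ has an attracting invariant $C^1$ submanifold on which it is $C^1$ conjugate to a map $f\in\mathcal U_0$ with $f^T\in\mathcal U_1$ for some integer $T\ge1$.

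**Theorem 1. (Trichotomy for Specialized Networks)** *Let $R$ satisfy (A1) and (A2).*

*(i) If $\rho(|A|)\le1$, every descendant is globally stable.*

*(ii) If $\rho(|A|)=\rho(A)$, every descendant is generically periodic.*

*(iii) If $\rho(|A|)>\max\{1,\rho(A)\}$, then $R$ is universal.*

None of these conditions involves the inputs $c_i$. The proof is given in Section 5. We first apply the theorem to the two networks studied in [1].

**Example 3.1. (A Universal Network of Three Neurons)** The network
$$R(x)=\begin{bmatrix}\frac9{10}x_1-2\tanh x_3+\frac74\\[2pt] \frac9{10}x_2+\tanh x_1+\frac54\\[2pt] \frac9{10}x_3+\tanh x_1+\tanh x_2+\frac12\end{bmatrix}$$
is reported in [1] to be stable and to have an oscillating specialization. Here $\rho(|A|)\approx2.669$ and the cycle $1\to3\to1$ is negative, so $R$ is universal.

The second network of [1] has the same graph and signs, with $a_i=0.3$ and all weights of modulus $w=1/2$. For general $w$ we have $\rho(|A|)=0.3+x_0w$, where $x_0\approx1.3247$ solves $x^3=x+1$. Thus every descendant is globally stable when $w=0.528$, while the network is universal when $w=0.529$.

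## 4. Network Growth and Intrinsic Dynamics

Theorem 1 tells us when each of several kinds of behavior is maintained by all sequences of specializations.

**Definition 5. (Intrinsic Periodicity)** A network is *intrinsically periodic* if all its descendants are generically periodic.

**Corollary 4.1. (Intrinsic Dynamics)** *Let $R$ satisfy (A1) and (A2). Then $R$ is intrinsically periodic if and only if*
$$\rho(|A|)\le\max\{1,\rho(A)\}.$$
*If $R$ is frustrated, each of the following is equivalent to $\rho(|A|)\le 1$:*

*(a) every descendant is globally stable;*

*(b) the number of attracting fixed points is bounded over all descendants;*

*(c) every descendant is generically periodic;*

*(d) every descendant has zero topological entropy on each compact invariant set.*

*Proof.* If $\rho(|A|)\le1$, Theorem 1(i) gives (a), (b) and (d). It also gives (c), since $|DR^H|\le|A^H|$ entrywise. Balanced networks are intrinsically periodic by Theorem 1(ii).

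In the remaining case $R$ is universal. Taking $M$ to be a large finite set shows that (a) and (b) fail. Now let $\varphi^t$ be the geodesic flow of a closed hyperbolic surface. Every diffeomorphism $C^1$-close to $\varphi^1$ preserves and uniformly expands an unstable cone field. It therefore has positive entropy and no linearly stable periodic orbit. So (d) fails, and (c) fails because the invariant manifold attracts an open set. ∎

By Lemma 1, the hypothesis of Theorem 1(iii) passes to descendants. We can therefore apply the theorem repeatedly.

**Corollary 4.2. (Prescribed Growth Histories)** *Under the hypotheses of Theorem 1(iii), let a sequence of flows and neighborhoods as in Definition 4 be given. Then a single sequence of specializations realizes each of them in turn.*

Balanced networks behave differently. They can be intrinsically multistable, and their stability depends on the inputs. In particular, frustration is needed for the equivalence with (a).

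**Proposition 4.3. (Networks with Positive Weights)** *Let $R$ satisfy (A1) and (A2), with $A\ge0$ and $\rho(A)>1$. If $c=0$, every descendant has at least two attracting fixed points. If all $c_i$ are sufficiently large, every descendant is globally stable.*

*Proof.* Each $R^H$ preserves the coordinatewise order. Let $c=0$. The orbit of a small positive Perron vector of $A^H$ increases to a positive fixed point $x$. Strict concavity gives $DR^H(x)x<x$ in every coordinate, so $x$ is attracting. A negative attracting fixed point is found in the same way.

For general $c$, all limit sets lie above the least fixed point $x$. If $x_v<0$, then $v$ has at least $\min_i c_i/\max_{ij}\|W_{ij}g_j\|_\infty$ in-neighbors $u$ with $x_u<0$. This number is then a lower bound for the spectral radius of the unweighted graph $H$, which equals that of $G$. For large inputs this is impossible. So $x\ge0$, and hence $x_v\ge c_v$ for all $v$. On this invariant orthant $DR^H\le\operatorname{diag}(a)+\varepsilon W^H$, with $\varepsilon$ as small as we like. The spectral radius of this bound does not depend on $H$ and is less than $1$, so $R^H$ is a contraction there. ∎

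## 5. Network Constructions and Proofs

*Proof of Theorem 1(i).* Let $\xi$ be a left Perron vector of $|A^H|$, and put $\|x\|=\sum_v\xi_v|x_v|$. We have $|g_j(x)-g_j(y)|<|x-y|$ for $x\neq y$, and every vertex has an outgoing edge. So Lemma 1 gives $\|R^H(x)-R^H(y)\|<\|x-y\|$ for $x\ne y$. Every large cube is mapped into itself. By Edelstein's theorem [4], a self-map of a compact metric space that strictly decreases distances has a globally attracting fixed point. ∎

*Proof of Theorem 1(ii).* The Jacobian $DR^H$ always has the sign pattern of $A^H$. By Lemma 1 and (2), after changing the signs of some coordinates, a large even iterate of $R^H$ has a Jacobian with positive entries everywhere. A $C^1$ map of Euclidean space with bounded orbits and a positive Jacobian is generically periodic. This is the theorem of Poláčik and Tereščák [11], in the $C^1$ form found in [15]. It follows that $R^H$ is generically periodic. ∎

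For the rest of this section assume $\rho(|A|)>\max\{1,\rho(A)\}$. We will build a finite graph $K$, called a core. Sections 5.1–5.3 show that a descendant can contain $K$ while acting on it almost as a constant input of our choice. Section 5.4 shows that suitable constant inputs make $K$ imitate any flow.

### 5.1. Roses

A typed graph is *available* if it is an induced subgraph of a descendant. If $H$ is an induced subgraph of $H'$, it remains one after the same set is specialized in both. So available graphs are closed under specialization and under deletion of vertices. Deleted vertices are still present in the descendant, and we deal with them in Section 5.3.

A *rose* is a union of cycles, its *petals*, that share one vertex, its *center*, and are otherwise disjoint. We name a petal by its sequence of types, which is a closed walk in $G$.

**Lemma 2.** *Any finite set of first-return walks at a vertex $v$ of an available graph is the set of petals of an available rose.*

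*Proof.* We keep $v$ in every base, so its first-return walks are preserved. Let $L$ bound the given lengths. Call $u\ne v$ *bad* if its distance from $v$ is at most $L$ and its in-degree exceeds one.

Specialize a bad vertex $u$ of least distance $j$. Its copies have in-degree one, and the distances of the other vertices do not change. Only out-neighbors of $u$ gain incoming edges. Any such neighbor other than $v$ at distance at most $j$ was already bad, since a shortest path to it does not arrive from $u$. So the number of bad vertices at distance $j$ drops, and none is created at a smaller distance.

After finitely many steps no bad vertex remains. The vertices other than $v$ within distance $L$ then span an acyclic graph. Specializing them turns each given walk into a petal, and we delete the rest. ∎

The *sign* of a walk $p$ is the sign of the product of its weights. Its *gain* is
$$\gamma(p)=\prod_{(j\to i)\in p}\frac{|W_{ij}|}{1-a_i}.$$
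For an edge $e=(j\to i)$ put $\chi_e(x)=(c_i+W_{ij}g_j(x))/(1-a_i)$, and let $\chi_p$ be the composition of these maps along $p$. If $p$ ends at $i$, put $\psi_p=(1-a_i)\chi_p-c_i$. Thus $\psi_p(x)$ is the input that a chain of neurons delivers in steady state when its first neuron is held at $x$. Both $\chi_p$ and $\psi_p$ are strictly monotone, and they increase exactly when $p$ is positive.

**Lemma 3.** *There are a type $o$ and a family $\mathcal F$ of closed walks at $o$ with the following properties. All members have length at least $4$, visit every type, and end with the same edge. Moreover:*

*(a) Every finite subfamily is the set of petals of an available rose.*

*(b) The positive members have infinite total gain, and infinitely many members are negative. If all $a_i=0$, there are positive members of every large length.*

*(c) There are $s\in\{\pm1\}$, $r>0$ and $\lambda>1$ such that, for infinitely many $k$, some set $\mathcal L_k$ of $e^{O(k)}$ positive members, with lengths between $k$ and $O(k)$, satisfies*
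$$\sum_{p\in\mathcal L_k}s\,\psi_p(sr)\ge\lambda^k .$$

*Proof.* Call a vertex of an available graph *rich* if it has infinitely many first-return walks and these satisfy the following:

- their total gain exceeds $1$;
- together they visit every type;
- at least one is negative;
- if all $a_i=0$, their concatenations have both signs in every large length.

We first find a rich vertex of $G$. Some cycle misses some vertex $v$, because a chord of a Hamiltonian cycle creates a shorter cycle. Hence $v$ has infinitely many first-return walks, and by strong connectivity they visit every type.

Let $\Gamma=(I-\operatorname{diag}(a))^{-1}|W|$. A Perron vector $u$ of $|A|$ satisfies $\Gamma u>u$, so $(\Gamma^k)_{vv}$ is unbounded. If the first-return walks had total gain at most $1$, induction would give $(\Gamma^k)_{vv}\le1$. So their total gain exceeds $1$.

Finally, $(A^k)_{vv}=o((|A|^k)_{vv})$. Counting the nonzero $a_i$ as positive loops, closed walks at $v$ therefore have both signs in every large length. Erasing the loops gives the last two conditions.

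Given a rich vertex $v$, choose a finite set $\mathcal A$ of at least two first-return walks that already satisfies the four conditions. For the fourth it suffices to obtain both signs in two consecutive lengths. Choose one more first-return walk $m$, and form the rose $\mathcal A\cup\{m\}$. An interior vertex $o$ of $m$ cuts it as $m=m'm''$. The first-return walks at $o$ are
$$p_w=m''\,w\,m',$$
where $w$ runs over all words in the alphabet $\mathcal A$. Their total gain is infinite, and appending a negative letter to $w$ reverses the sign. So this family satisfies (b), and it satisfies (a) by Lemma 2.

In particular $o$ is rich. It has arbitrarily long first-return walks that visit every type at least four steps from either end. Repeating the construction from $o$, we may assume that $m$ is such a walk. It remains to choose $o$ so that (c) holds.

*Case 1: some $c_i\ne0$.* Let $o_1\to o_2$ be an edge between interior vertices of $m$, with $o_1$ of type $i$. Write $p^1_w$ and $p^2_w$ for the corresponding walks, which have the same sign. Let $r$ bound all the functions $|\chi_e|$.

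Start from the state $0$ at $o_1$, follow $p_w^1$, and then take the edge to $o_2$. This is the same as taking that edge first and then following $p^2_w$. The last two inputs along this walk are $y_1=\psi_{p_w^1}(0)$ and $y_2=\psi_{p_w^2}(x)$ for some $|x|\le r$. They satisfy
$$y_2=W_{o_2o_1}\,g_i\!\left(\frac{c_i+y_1}{1-a_i}\right).$$
Since $c_i\ne0$, we have $\max\{|y_1|,|y_2|\}\ge\delta$ for some $\delta>0$ independent of $w$. If the walks are positive, monotonicity gives $s\psi_{p_w^j}(sr)\ge\delta$ for some $j\in\{1,2\}$ and $s=\pm1$.

At least $2^k$ words with $k$ or $k+1$ letters give positive walks. So one of the four pairs $(j,s)$ works for at least $2^{k-2}$ of them, for infinitely many $k$. Take $o=o_j$.

*Case 2: $c=0$.* Take any interior vertex $o$, and $s=r=1$. Now $\chi_w(0)=0$ and $|\chi_w'(0)|=\gamma(w)$. For large even $j$, the set $\mathcal B$ of positive words with $j$ letters has at least two elements and total gain greater than $1$. Indeed, either all letters are negative, or every word with $j-1$ letters extends to a positive one.

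Choose numbers $0<\gamma_u<\min\{1,\gamma(u)\}$ with $\sum_{u\in\mathcal B}\gamma_u>1$. For small $\delta$ we have $|\chi_u(x)|\ge\gamma_u\min\{|x|,\delta\}$ for all $x$. By induction,
$$|\chi_{u_1\cdots u_k}(x)|\ge\gamma_{u_1}\cdots\gamma_{u_k}\min\{|x|,\delta\}.$$
Fix a word $u_0$ with $mu_0$ positive, and take $w=u_0u_1\cdots u_k$ with $u_1,\dots,u_k\in\mathcal B$. The sum of the numbers $\psi_{p_w}(1)$ is at least a positive constant times $(\sum_u\gamma_u)^k$. ∎

### 5.2. Sources and Trees

A *source* is an induced rose with exactly one entering edge and one leaving edge, both at its center. It *feeds* a vertex $y$ *along* $\omega$ if the leaving edge begins a path to $y$ with type sequence $\omega$, whose interior vertices have in-degree and out-degree one.

Let $C$ be such a source and $q$ one of its petals. Let $Q$ be the interior path of $q$, and let $C'$ be the rest of $C$. We describe graphs by strings of blocks joined by single edges. The symbol $[X,Y]$ stands for the block $X$ together with a return loop through $Y$, from the exit vertex of $X$ to its entry vertex. The source and its path thus form the string $[C',Q]\,\omega$.

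In a string $\alpha[X,Y]\beta$, specialize everything except $Y$ and the two vertices that the string connects. There are two ways in and two ways out, so there are four branches. They form two parallel strings:
$$\alpha[X,Y]\beta\quad\longrightarrow\quad \alpha X\beta\quad\text{and}\quad\alpha X[Y,X]X\beta .$$
We call this *unrolling* $q$. Unrolling twice gives the three strings
$$C'\omega,\qquad C'QC'\omega,\qquad C'Q[C',Q]QC'\omega .\tag{3}$$
Unrolling $j\ge1$ times gives $j+1$ strings. Each begins with a copy of $C'$ and ends with a source $C'$ that feeds $y$ along $\omega$. Every cycle inside these strings lies in a copy of $C$ or $C'$. Every copy of the center keeps all petals other than $q$, and its in-degree does not increase.

An *$\omega$-tree* is a tree directed toward its root, in which every path from a leaf to the root has type sequence $\omega$. A source feeding $y$ along $\omega$ can be *grown* into any $\omega$-tree with root $y$, as follows. First unroll a petal until $y$ has the required number of incoming edges. Then regard each final source as feeding the vertex before $y$ on its path, and repeat with another petal.

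This uses one petal for each level at which the tree branches. The leaves of the resulting tree are centers of sources, and its interior vertices receive only the edges of the tree.

Let $\omega$ start at $o$, and let $s$ be as in Lemma 3. Suppose every leaf of an $\omega$-tree has the saturated output $g_o(s\infty)$. The *value* of the tree is the total input that it then delivers to its root in steady state. Let $\Sigma(\omega)$ be the set of values of $\omega$-trees.

**Lemma 4.** *If $q$ is a negative closed walk at $o$, then $\Sigma(\omega)+\Sigma(q\omega)$ is dense in $\mathbb R$.*

*Proof.* Identifying roots shows that $\Sigma(\omega)$ is closed under addition. If $\omega$ ends at $j$ and $e=(j\to i)$, then $\Sigma(\omega e)$ contains $W_{ij}g_j((c_j+y)/(1-a_j))$ for every $y\in\Sigma(\omega)$. By induction on the length, $\Sigma(\omega)$ is unbounded in the direction $s\operatorname{sign}(\omega)$. Since $g_j$ is bounded and strictly increasing, $\Sigma(\omega e)$ also has a finite accumulation point.

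Hence $\Sigma(\omega)+\Sigma(q\omega)$ is an additive semigroup with elements of both signs and an accumulation point. If two elements of opposite sign have irrational ratio, it is dense by Kronecker's theorem. Otherwise it contains the negative of each of its elements. It is then a subgroup of $\mathbb R$ with an accumulation point, and is again dense. ∎

### 5.3. Placing a Core in a Descendant

Let $\mathcal P\subset\mathcal F$ be finite. In the rose $\mathcal P$, call the last interior vertex $h_p$ of the petal $p$ a *hub*. Specialize with the hubs as base. For every ordered pair $(p',p)$, including $p'=p$, this gives a path from $h_{p'}$ to $h_p$, called a *wire*. Since all petals end with the same edge, this wire has the length, sign and gain of $p$. Its first interior vertex is a copy of the center, called its *port*.

Put $\kappa=g_o'(c_o/(1-a_o))>0$, and fix $N\ge1$. By Lemma 3(b) there are disjoint finite sets $\mathcal P_1,\dots,\mathcal P_N$ of positive members of $\mathcal F$ with total gains $\Gamma_i>1/\kappa$. If all feedback coefficients vanish, we include two consecutive lengths in each set. For $1\le i,j\le N$ choose further distinct members $p_{ij}^{\pm}$ of sign $\pm$. Let $\mathcal P$ consist of all these walks.

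**Definition 6. (Core)** *Unit $i$* consists of the hubs of $\mathcal P_i$ and all wires between them. Fix a hub $h_i$ in it. The *relay* $(i,j,\pm)$ consists of the wire from $h_j$ to the hub of $p^\pm_{ij}$, followed by the wire from there to $h_i$. The *core* $K_N$ is the union of all units and relays.

The core is strongly connected, and the relay $(i,j,\pm)$ has sign $\pm$. Fix $\theta$ with $\max_i a_i<\theta<1$. We give $\mathbb R^{K_N}$ the maximum norm.

**Proposition 5.1. (Prescribing the Inputs of a Core)** *Let $K=K_N$, let $b\in\mathbb R^K$ vanish at the ports, and let $\eta>0$. There are a descendant $H$ with induced subgraph $K$, a compact box $Z\subset\mathbb R^{H\setminus K}$, and a norm on $\mathbb R^{H\setminus K}$ such that on $\mathbb R^K\times Z$*
$$R^H(x,z)=\big(R^K(x)+b+E(z),\ \Theta(x,z)\big),$$
*where $\Theta(x,z)\in\operatorname{int}Z$ and*
$$|E|,\ \|DE\|,\ \|D_x\Theta\|\le\eta,\qquad \|D_z\Theta\|\le\theta .$$

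*Proof.* We begin with a sufficient condition. Put $I_v=\mathbb R$ for $v\in K$. Given intervals $I_v$ for $v\notin K$, define
$$J_v=\frac1{1-a_v}\Big(c_v+\sum_{u\to v}W_{vu}\,\overline{g_u(I_u)}\Big).$$
If $J_v\subset\operatorname{int}I_v$ for all $v\notin K$, then $\Theta$ takes values in the interior of $Z=\prod_{v\notin K}I_v$.

Choose numbers $\sigma_u\ge\sup_{I_u}g_u'$, and give the edge $u\to v$ the *cost* $|W_{vu}|\sigma_u/(\theta-a_v)$. Costs multiply along walks. An *excursion* is a walk from $K$ to $K$ whose interior is nonempty and avoids $K$. Sums over excursions of this kind are those occurring in isospectral reductions [3].

Suppose that the excursions have total cost at most $\eta^2$. Put $\mu_v=1$ on $K$. For $v\notin K$, let $\mu_v$ be the total cost of the walks from $K$ to $v$ that do not revisit $K$. It is positive and finite because $H$ is strongly connected, and it satisfies
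$$a_v\mu_v+\sum_{u\to v}|W_{vu}|\sigma_u\mu_u=\theta\mu_v .$$
For $v\in K$ we have $\sum_{u\notin K}|W_{vu}|\sigma_u\mu_u\le\eta^2$. These relations give the three derivative bounds in the norm $\|z\|=\eta\max_v|z_v|/\mu_v$.

It therefore suffices to arrange three things: the inclusions $J_v\subset\operatorname{int}I_v$, the bound $|E|\le\eta$, and the bound on excursions.

*Step 1: Attach trees to the core.* Let $\ell$ be the greatest length of a wire. Choose a set $\mathcal Q\subset\mathcal F\setminus\mathcal P$ of *spare* petals, consisting of negative walks $q_1,\dots,q_\ell$ and of $\ell+\max_i|q_i|+1$ further walks. Let $k$ be large, and specialize the rose $\mathcal P\cup\mathcal Q\cup\mathcal L_k$ with the hubs of $\mathcal P$ as base. Each port is now the center of a source with petals $\mathcal Q\cup\mathcal L_k$.

Delete the wires that are not in $K$, together with their sources, with one exception. On the wire from one relay hub $h$ to itself, keep the source $C_*$ and the next vertex $t'$.

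Consider a wire of $K$ with port $w_0$ and later vertices $w_1,\dots,w_j$, where $w_j$ is its terminal hub. We treat $w_j,w_{j-1},\dots,w_1$ in this order. Each hub is treated on only one of its incoming wires. When we come to $w_i$, the source at $w_0$ feeds $w_i$ along some $\omega$. Unroll $q_i$ twice, and use the three strings in (3) as follows.

- The first string takes the place of the initial part of the wire.
- In the second, delete the petals of the last $C'$. Its first $C'$ then feeds $w_i$ along $q_i\omega$.
- In the third, the last $C'$ feeds $w_i$ along $\omega$.

By Lemma 4 we can grow these last two sources into trees whose values add up to within $\eta/2$ of $b_{w_i}$. When all wires have been treated, delete the petals at the ports of $K$. Finally, at one leaf of one tree, delete the interior of an unused spare petal except for its last vertex $t$.

The result is an available graph of the form
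$$t\to H_1\to C_*\to t',\tag{4}$$
where each arrow is a single edge, and $H_1$ is strongly connected and contains $K$. The middle edge starts at $h\in K$.

Call a copy of the center that carries the petals $\mathcal L_k$ a *latch*. The graph (4) has the following properties.

- Every cycle outside $K$ contains a latch.
- Every edge leaving $K$, and the edge leaving $t$, ends at a latch.
- Every edge entering $K$ belongs to one of the trees.
- A latch has at most $|\mathcal Q|+1$ incoming edges besides those of $\mathcal L_k$.
- Apart from the petals $\mathcal L_k$, the graph does not depend on $k$.

*Step 2: Saturate the latches.* Give each latch the half-line $I_v=s[\lambda^k/2,\infty)$, and for now put $I_t=\mathbb R$. The other vertices outside $K$ span an acyclic graph, so we can define $I_v=J_v$ for them recursively.

Once $\lambda^k/2\ge r$, Lemma 3(c) and monotonicity show that the petals $\mathcal L_k$ deliver to each latch an input $y$ with $sy\ge\lambda^k$. Its other inputs are bounded independently of $k$. So for large $k$ we have $J_v\subset\operatorname{int}I_v$ at every latch. As $k\to\infty$, the interval of inputs delivered by each tree shrinks to its value. Hence $|E|<\eta$ for large $k$.

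By (A1) we may take $\sigma_v=O(\exp(-\varepsilon_1\lambda^k))$ at the latches, for some $\varepsilon_1>0$. Take $\sigma_v=1$ elsewhere. The walks from a latch to the next latch or to $K$ then have total cost at most $e^{O(k)}\exp(-\varepsilon_1\lambda^k)$, which tends to $0$.

Summing a geometric series, we can fix $k$ so that the excursions inside $H_1$ have total cost less than $\eta^2/2$. For this $k$, the walks in $H_1$ from a latch to their first arrival in $K$ have finite total cost. So do the walks in $C_*$.

*Step 3: Organize the rest of the network.* The graph (4) is an induced subgraph of a descendant, and it is a proper one because it is not strongly connected. Specialize its vertex set in that descendant. Some branch passes through all four components of (4), and we use the copy of (4) on that branch. In this copy the three arrows are the only edges that leave $t$, enter $t'$, or join $H_1$ or $C_*$ to anything else. From now on nothing is deleted.

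Let $Y$ denote, at each stage, the set of all vertices outside this copy. For $i=1,\dots,n$ in turn, specialize the set of vertices of type $i$ in $Y$. Then the following holds:

$(*)$ *For each edge $u\to v$ inside $Y$, either $u$ has out-degree one or $v$ has in-degree one.*

To see this, note that vertices of equal type are never adjacent. So the copies made at each step have in-degree and out-degree one. If the type of $v$ was treated after that of $u$, then $v$ had in-degree one at that moment. Later steps keep both $u$ and $v$ in the base, so this remains true. The other case is symmetric.

Every vertex of $Y\cup\{t\}$ can be reached from $t'$ through $Y$. Choose a spanning tree of $Y\cup\{t,t'\}$ directed away from $t'$, and let $B$ be its set of leaves. Then $t\in B$.

Any cycle in $Y$ contains an edge $u\to v$ that is not in the tree. Since $v$ also receives a tree edge, $(*)$ shows that $u$ has out-degree one, and so $u\in B$. Thus $Y\setminus B$ is acyclic. Moreover, each $y\in B$ is reached from $t'$ by a path that avoids the rest of $B$.

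Now specialize $(Y\setminus B)\cup C_*\cup\{t'\}$. Every branch ends in $B$. It is either a path starting in $B$, or it starts at $h$ and consists of a copy of the source $C_*$ followed by a path through a copy of $t'$. Every $y\in B$ is the end of at least one branch of the second kind.

*Step 4: Saturate $B$.* For each $y\in B$ choose one branch of the second kind that ends at $y$. Using two spare petals, grow its source into the tree in which the root $y$ has $N_1$ incoming edges, each copy of $t'$ has $N_2$, and no other vertex branches. The resulting descendant is $H$. All copies of the center of $C_*$ are latches, and we give them the half-line and the number $\sigma_v$ of Step 2.

The copies of $t'$ in these trees receive a compact interval $I_v=J_v$ that moves to infinity with $N_2$. The function $\psi$ of the path from $t'$ to $y$ has at most one zero. Fix $N_2$ so that the interval avoids this zero for every $y$. Each of the $N_1$ tree edges into $y$ then delivers an input in one fixed compact interval that does not contain $0$.

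All other inputs to $y$ are bounded independently of $N_1$. So for large $N_1$ we can give $y$ a half-line $I_y=\pm[\varepsilon_2N_1,\infty)$, with $\varepsilon_2>0$ fixed, such that $J_y\subset\operatorname{int}I_y$. Accordingly we may take $\sigma_y\to0$ as $N_1\to\infty$.

The remaining vertices span an acyclic graph. For them we set $I_v=J_v$ recursively and $\sigma_v=1$. The inclusions at the latches and at $B$ are strict, as is the bound on $|E|$. We may therefore enlarge the other intervals slightly, in recursive order, so that all inclusions are strict. We then truncate each half-line beyond $J_v$. This gives the compact box $Z$.

It remains to bound the excursions that leave $H_1$. Consider the walks from $B\cup\{h\}$ to $B$ whose interiors avoid $B\cup H_1$. With the factors $\sigma_y$ omitted, their total cost is finite by Steps 2 and 3. It does not depend on $N_1$, because specialization preserves walks.

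An excursion that leaves $H_1$ is a sequence of such walks from $h$ to $t$, followed by the edge from $t$ to a latch and a walk in $H_1$ to $K$. Each visit to $B$ contributes a factor $\sigma_y$, and there is at least one visit. The total cost of these excursions thus tends to $0$ as $N_1\to\infty$. Choose $N_1$ to make it less than $\eta^2/2$. ∎

### 5.4. Slow Dynamics of a Core

We pass from a flow to a descendant through several approximations. The following notion keeps track of them. Products of normed spaces carry the maximum norm.

**Definition 7. ($\delta$-Extension)** Let $f_0$ be a $C^1$ map on a compact domain $\Delta\subset\mathbb R^d$. A map $\Phi$ is a *$\delta$-extension* of $f_0$ if, in some smooth coordinates on a region $\Delta\times Z$,
$$\Phi(y,z)=\big(f_0(y)+E_1(y,z),\,E_2(y,z)\big),$$
with $E_2\in\operatorname{int}Z$ and $|E_1|,\|DE_1\|,\|DE_2\|<\delta$. Here $Z$ is a compact convex body in a finite-dimensional normed space.

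The next lemma is the usual persistence of normally attracting manifolds [7]. We include the argument because we need $\delta$ to be independent of $Z$.

**Lemma 5.** *Let $\varphi^t$ be a smooth flow on a closed manifold $M$, and let $\mathcal U$ be a $C^1$ neighborhood of $\varphi^1$. There are a compactly supported smooth vector field $V$ on some $\mathbb R^d$ with time-one map $f_0$, a compact domain $\Delta$, a smooth map $\pi:\Delta\to M$, and $\delta>0$ with the following property.*

*Every $\delta$-extension $\Phi$ of $f_0$ maps $\Delta\times Z$ into its interior. The set $\bigcap_j\Phi^j(\Delta\times Z)$ is a $C^1$ submanifold, which $(y,z)\mapsto\pi(y)$ carries diffeomorphically onto $M$. The induced map of $M$ lies in $\mathcal U$.*

*Proof.* Embed $M$ in $\mathbb R^d$. Let $\Delta$ be a tubular neighborhood of radius $\varepsilon_0$, with nearest-point projection $\pi$. On $\Delta$, let $V$ be the horizontal lift of the generator of $\varphi^t$ for the normal connection, minus $\Lambda(y-\pi(y))$. Then $\pi f_0=\varphi^1\pi$, and $f_0-\pi f_0$ is $e^{-\Lambda}$ times a smooth map that does not depend on $\Lambda$.

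Let $Z'=\{\zeta\in\mathbb R^d:|\zeta|\le\varepsilon_0\}\times Z$, with the norm $\max\{|\zeta|/\varepsilon_0,\|z\|\}$. The map $\iota(y,z)=(\pi(y),y-\pi(y),z)$ embeds $\Delta\times Z$ in $M\times Z'$. It conjugates $\Phi$ to a restriction of the map
$$(\Phi_1,\Phi_2)(m,\zeta,z)=\iota\,\Phi(m+\zeta,z),$$
whose image lies in the image of $\iota$.

Given $\varepsilon>0$, choose $\varepsilon_0$ small, then $\Lambda$ large, and then $\delta$ small. Then $\Phi$ maps $\Delta\times Z$ into its interior. Each $\Phi_1(\cdot,z')$ is $\varepsilon$-close to $\varphi^1$ in $C^1$, and $\|D_{z'}\Phi_1\|,\|D\Phi_2\|\le\varepsilon$.

On the graph of a $1$-Lipschitz function $M\to Z'$, the map $\Phi_1$ is Lipschitz-close to $\varphi^1$. It is therefore a homeomorphism onto $M$ with uniformly Lipschitz inverse. So the image of the graph is the graph of an $O(\varepsilon)$-Lipschitz function. By convexity of $Z'$, vertical distances to the graph shrink by a factor $O(\varepsilon)$. Hence there is a unique invariant graph of this kind, and it is the maximal invariant set.

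The induced action on slopes,
$$L\mapsto(D_m\Phi_2+D_{z'}\Phi_2L)(D_m\Phi_1+D_{z'}\Phi_1L)^{-1},$$
also contracts by a factor $O(\varepsilon)$. By the fiber contraction theorem the invariant graph is $C^1$. The map induced on it is $O(\varepsilon)$-close to $\varphi^1$ in $C^1$. No constant depends on $Z$. ∎

We next consider quadratic systems
$$\dot u_i=\beta_i+\sum_{j=1}^NL_{ij}u_j+\nu_iu_i^2,\qquad i=1,\dots,N.\tag{5}$$
This is the canonical model for weakly coupled units near a multiple saddle-node bifurcation [8]. The use of fast auxiliary variables to generate a given vector field follows the approach of [12, 14].

**Lemma 6.** *Given $V$, $\Delta$ and $\delta$ as in Lemma 5, there is an $N$ with the following property. For any nonzero $\nu_1,\dots,\nu_N$, some system (5) has a time-one map that is a $\delta$-extension of $f_0$.*

*Proof.* Take a closed ball containing $\Delta$ and the support of $V$ in its interior. On this ball, consider the $C^1$-closed span of the functions $\sqrt{1+w\cdot y}$ with $|w|$ small. It contains their derivatives in $w$ at $w=0$, which are nonzero multiples of all monomials. So it contains every $C^1$ function.

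Choose $r(y)=(\sqrt{1+w_j\cdot y})_j$ and a matrix $P$ such that $\tilde V(y)=y^2+Pr(y)$ is $C^1$-close to $V$. Squares and products of vectors are taken coordinatewise. The system
$$\dot y=y^2+Pz,\qquad\dot z=\Lambda\,(r(y)^2-z^2)$$
has the form (5) with nonzero quadratic coefficients. Rescaling the variables changes these to any prescribed nonzero values.

In terms of $\zeta=z-r(y)$ the system reads
$$\dot y=\tilde V(y)+P\zeta,\qquad\dot\zeta=-\Lambda(2r(y)+\zeta)\zeta-Dr(y)\dot y .$$
Let $y(0)\in\Delta$, and let $\zeta(0)$ lie in a small fixed cube about $0$. Then $|\zeta(t)|=O(e^{-\Lambda t}+\Lambda^{-1})$ on $[0,1]$, since the coordinates of $r$ are close to $1$. A variation $(y',\zeta')$ satisfies
$$\dot y'=D\tilde V\,y'+P\zeta',\qquad \dot\zeta'=-2\Lambda(r+\zeta)\zeta'+O(1+\Lambda|\zeta|)\,(|y'|+|\zeta'|).$$
Since $\int_0^1\Lambda|\zeta|\,dt$ is bounded, Gronwall's inequality bounds the variations uniformly in $\Lambda$. The second equation then gives $|\zeta'(t)|=O((1+\Lambda t)e^{-\Lambda t}+\Lambda^{-1})$.

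So as $\Lambda\to\infty$, the time-one map converges in $C^1$ to $(y,\zeta)\mapsto(\tilde f_0(y),0)$, where $\tilde f_0$ is the time-one map of $\tilde V$. ∎

**Lemma 7.** *For each $N$ there are nonzero $\nu_1,\dots,\nu_N$ with the following property. Take any system (5) with these quadratic coefficients, and a compact domain $\Delta_1$ on which its time-one map $f_1$ is defined. For every large integer $T$ there are a vector $b$ vanishing at the ports of $K=K_N$ and affine coordinates $(u,w)$ on $\mathbb R^K$ such that $F=R^K+b$ satisfies*
$$F^T(u,w)\to(f_1(u),0),\qquad F^{T+1}(u,w)\to(f_1(u),0)$$
*in $C^1(\Delta_1\times\{|w|\le1\})$ as $T\to\infty$.*

*Proof.* Put $\varepsilon=1/T$. Choose an operating point $x^*\in\mathbb R^K$ as follows.

- At each port, $x_v^*=c_o/(1-a_o)$, so that $g_v'(x^*_v)=\kappa$.
- At the second interior vertex of each wire of unit $i$, choose $x_v^*$ with $g_v'(x_v^*)=1/(\kappa\Gamma_i)<1$.
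- At the second interior vertex of the relay $(i,j,\pm)$, called its *valve*, choose $x_v^*>0$ with $g_v'(x_v^*)=\varepsilon m_{ij}^\pm$. The numbers $m^\pm_{ij}>0$ are chosen below.
- At all other vertices, including the hubs, $x_v^*=0$.

Define $b$ by requiring that $F(x^*)-x^*$ equal $\varepsilon^2\beta_i'$ at $h_i$ and vanish elsewhere, with $\beta_i'$ chosen below. The only in-neighbor of a port is a hub, whose output at $x^*$ is $0$. So $b$ vanishes at the ports.

At a valve $x_v^*\to\infty$, so $g_v''$ tends to $0$ near $x_v^*$. Taylor's formula therefore gives
$$\varepsilon^{-1}\big(F(x^*+\varepsilon y)-x^*\big)=Jy+\varepsilon\,\mathcal N(y)+o(\varepsilon)\tag{6}$$
in $C^1$ on compact sets. Here $J$ is $DF(x^*)$ with the edges leaving the valves removed. The polynomial $\mathcal N$ consists of the constants $\beta'_i$, a linear term for each edge leaving a valve, and a quadratic term for each other edge. Neither $J$ nor $\mathcal N$ depends on $\varepsilon$.

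All wires of unit $i$ are positive. So after changing signs at some of their interior vertices, the block of $J$ on this unit is nonnegative and irreducible. It is primitive, since it has either a positive diagonal entry or cycles of two consecutive lengths. With the chosen slopes, a wire into $h_p$ has steady-state gain $\gamma(p)/\Gamma_i$. The block therefore has a positive fixed vector, with entry $\gamma(p)$ at $h_p$. Its Perron eigenvalue is thus $1$.

No walk in the graph of $J$ leaves a unit and later enters a unit. The other diagonal blocks of $J$ are the numbers $a_v<1$. Hence $1$ is a semisimple eigenvalue of multiplicity $N$, and all other eigenvalues lie inside the unit circle.

Let $e_j$ be the right eigenvector for $1$ supported on the vertices reachable from unit $j$ in the graph of $J$. Let $\xi_i$ be the left eigenvector supported on the vertices from which unit $i$ is reachable. Normalize them so that $\xi_i\cdot e_j=\delta_{ij}$ and both are positive at the hubs of their own units. From these supports we obtain
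$$\xi_i\cdot\mathcal N\Big(\sum_ju_je_j\Big)=\xi_i(h_i)\beta_i'+\sum_j\big(\alpha_{ij}^+m_{ij}^+-\alpha_{ij}^-m_{ij}^-\big)u_j+\nu_iu_i^2 .$$
The constants $\alpha^\pm_{ij}$ depend only on the weights and on $J$. They are positive because the relay $(i,j,\pm)$ has sign $\pm$. The quadratic coefficient is
$$\nu_i=\tfrac12\sum_{(v\to v')\text{ in unit }i}\xi_i(v')\,W_{v'v}\,g_v''(x_v^*)\,e_i(v)^2 .$$

The equation $g_v'(x)=1/(\kappa\Gamma_i)$ has two solutions, at which $g''_v$ has opposite signs. Switching between them on one wire leaves $J$ unchanged and changes exactly one term of $\nu_i$. So we can arrange $\nu_i\ne0$ for every $i$. We then choose $\beta'_i$ and $m^\pm_{ij}$ to produce the given $\beta_i$ and $L_{ij}$.

Write $y=\sum_ju_je_j+w$ with $\xi_i\cdot w=0$ for all $i$. Let $X$ be the vector field (5). Then (6) becomes
$$u\mapsto u+\varepsilon\big(X(u)+O(|w|)+o(1)\big),\qquad w\mapsto Jw+O(\varepsilon).$$
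As long as the orbit stays in a fixed compact set, after $j$ steps we have $|w|=O(\vartheta^j+\varepsilon)$ for some $\vartheta<1$. So $u$ follows Euler's method for (5), with additional errors whose sum over $T+1$ steps tends to $0$. The discrete Gronwall inequality keeps the orbit in a fixed compact set and gives uniform convergence.

Since (6) holds in $C^1$, the tangent map has the same form, with $J\oplus J$ in place of $J$ and with (5) joined by its variational equation. The same argument gives convergence of the derivatives. ∎

*Proof of Theorem 1(iii).* Choose a neighborhood $\mathcal U\subset\mathcal U_1$ of $\varphi^1$ with $\mathcal U\mathcal U^{-1}\subset\mathcal U_0$. Take $f_0$, $\Delta$ and $\delta$ from Lemma 5, then $N$ from Lemma 6, and then $\nu_1,\dots,\nu_N$ from Lemma 7.

Lemma 6 gives a system (5) whose time-one map is a $\delta$-extension of $f_0$. The conditions in Definition 7 are strict and are imposed on a compact set. So by Lemma 7 we can fix $T$ and $b$ such that $\theta^T<\delta$ and both $F^T$ and $F^{T+1}$ are $\delta$-extensions of $f_0$, in the same coordinates.

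Apply Proposition 5.1 to this $b$, and let $j\in\{T,T+1\}$. As $\eta\to0$, the first component of $(R^H)^j$ tends to $F^j(x)$ in $C^1$, uniformly for $x$ in compact sets and $z\in Z$. The second component lies in $\operatorname{int}Z$, and its derivative has norm at most $\theta^j+o(1)$. So for small $\eta$, both $(R^H)^T$ and $(R^H)^{T+1}$ are $\delta$-extensions of $f_0$ on one region $\Omega\subset\mathbb R^H$.

Let $\mathcal M$ and $\mathcal M'$ be their maximal invariant sets in $\Omega$. The set $R^H(\mathcal M)=(R^H)^{T+1}(\mathcal M)$ lies in $\Omega$ and is mapped onto itself by $(R^H)^T$. It is therefore contained in $\mathcal M$. Since $(R^H)^T(\mathcal M)=\mathcal M$, it equals $\mathcal M$. This gives $\mathcal M\subset\mathcal M'$, and equality follows because both sets project bijectively onto $M$.

Thus $\mathcal M$ is an invariant $C^1$ submanifold for $R^H$, and it attracts its neighborhood $\Omega$ uniformly. By Lemma 5 the induced map $f$ of $M$ satisfies $f^T,f^{T+1}\in\mathcal U$. Hence $f^T\in\mathcal U_1$ and $f=f^{T+1}f^{-T}\in\mathcal U_0$. ∎

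## 6. Concluding Remarks

For networks satisfying (A1) and (A2), the two numbers $\rho(A)$ and $\rho(|A|)$ decide whether growth by specialization is universal. A frustrated network has no intermediate regime: either all its descendants are globally stable, or they approximate every flow on a closed manifold. Balanced networks supply a second kind of intrinsic dynamics, namely generic periodicity, and in some cases multistability as well.

The theorem describes what some sequence of bases can do. The descendants that we construct are very large, and it is natural to ask how large they must be and what happens when the bases are chosen at random. We have also not treated negative feedback coefficients, or activations of one sign such as the logistic function. For the latter Lemma 4 can fail, so the answer may depend on the inputs $c_i$.
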